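# THE WEAKEST FIRST ORDER CONSTRAINT QUALIFICATION AND STABLE PARTIAL CALMNESS FOR BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mangasarian-Fromovitz constraint qualification (MFCQ) fails for the optimal value reformulation of a bilevel program. We determine the condition that takes its place. We assume continuously differentiable data, a bounded lower level, upper level constraints on the leader's variable only, and the usual upper and lower level regularity. Neither convexity nor uniqueness of lower level solutions or multipliers is required. The new condition is a generalized MFCQ from which certain lower level multipliers are discarded. If there are finitely many lower level solutions, its directional form holds if and only if every program with the same values and gradients at these solutions is partially calm, for every smooth objective that is locally minimized at the given point. It is thus the weakest first order constraint qualification that ensures partial calmness. When it fails, no power of the optimal value gap is an exact penalty for all these programs. A version for infinitely many solutions is included. The nondirectional form is equivalent to an error bound that is uniform under $C^1$-small perturbations, and to lower semicontinuity of the feasible set around the given data and point.

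*Key words and phrases.* Bilevel programming, optimal value function, constraint qualification, partial calmness, error bound, stability.

## 1. INTRODUCTION

We study the optimistic bilevel program

$$\min F(x,y)\ \text{ s.t. }\ x\in X,\ y\in\Psi(x), \tag{1.1}$$

where $\Psi(x)$ is the set of global solutions of the lower level problem

$$\min_y f(x,y)\ \text{ s.t. }\ y\in K(x). \tag{1.2}$$

The constraint sets are

$$X:=\{x\in\mathbb R^n\mid G(x)\in Q_0\},\qquad K(x):=\{y\in D\mid g(x,y)\in Q\},$$

where $Q:=\mathbb R^p_-\times\{0\}^q$ and $Q_0$ is a cone of the same form. The compact set $D\subset\mathbb R^m$ will contain the lower level solutions in its interior. Its only role is to keep them from escaping to infinity.

Let $\varphi(x)$ be the optimal value of (1.2). Writing $z=(x,y)$, put

$$\Omega:=\{z\mid x\in X,\ y\in K(x)\},\qquad \mathcal G(z):=f(z)-\varphi(x).$$

The optimal value reformulation [2, 3] of (1.1) is

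$$\min F(z)\ \text{ s.t. }\ z\in C:=\{z\in\Omega\mid \mathcal G(z)\le 0\}. \tag{1.3}$$

Ye and Zhu [3] showed that the nonsmooth MFCQ fails for (1.3) and introduced *partial calmness* as a substitute. At a local solution $\bar z=(\bar x,\bar y)$, this property is equivalent to $\bar z$ being a local minimizer of $F+r\mathcal G$ on $\Omega$ for some $r>0$. It underlies the standard Karush-Kuhn-Tucker (KKT) conditions for (1.3), see [1, 3, 4]. It holds for every Lipschitz objective if there is an *error bound*

$$\operatorname{dist}(z,C)\le\kappa\,\mathcal G(z)\quad\text{for all } z\in\Omega \text{ near }\bar z. \tag{1.4}$$

Neither property is stated in terms of derivatives, and much work has gone into verifiable criteria. Dempe and Zemkoho [1] proved that the MFCQ also fails for the basic subdifferential. Following Henrion and Outrata [5], they weakened it by passing to the boundary of the normal cone, and they gave a second boundary condition related to weak sharp minima. Henrion and Surowiec [6] showed that (1.4) is restrictive for convex lower level problems. Mehlitz, Minchenko and Zemkoho [7] showed that even linearity in $y$ does not ensure partial calmness. Criteria of constant positive linear dependence type, which involve a whole neighborhood, are given in [8, 9]. Bai and Ye [10] showed that the first order sufficient condition for metric subregularity fails as well, and used directional quasi-normality instead. Genericity results for a different, combined reformulation are found in [11].

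For ordinary nonlinear programs the corresponding questions have exact answers. The MFCQ characterizes error bounds that are uniform under perturbations [12]. Directional and boundary conditions characterize the error bounds that survive small perturbations fixing the reference point [13, 14]. These theorems do not settle the matter for (1.3), because an arbitrary perturbation of $\mathcal G$ is no longer the gap function of a bilevel program. One has to perturb $f$ and $g$ and let $\varphi$ follow.

In this paper we give both exact answers for bilevel programs, under the upper and lower level regularity used in [1]. We define a *reduced MFCQ* in each direction $d$ of a linearized feasible cone. It involves only the values and gradients of $G,f,g$ on $\{\bar x\}\times\Psi(\bar x)$.

If $\Psi(\bar x)$ is finite, the reduced MFCQ holds for all $d\ne0$ exactly when these data guarantee partial calmness for all objectives (Theorem 4.5). Hence every condition on these data that guarantees partial calmness implies ours. The theorem extends to infinite $\Psi(\bar x)$ if the comparison programs need only retain a suitable finite set of solutions. The condition for $d=0$ characterizes stability under $C^1$-small perturbations (Theorem 5.1). The results also mark a limit: both conditions force $\bar y$ to be a sharp local minimizer of the lower level problem.

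Several ideas come from earlier work. The directional viewpoint is due to Gfrerer [13]. Treating the other global solutions of (1.2) as constraints goes back to Mirrlees [15], see also [16]. Our rank requirement on the multipliers at $\bar y$ is of the Nürnberger type used in [17]. The value function estimates refine those of Gauvin, Tolle and Dubeau [18, 19].

Section 2 collects these estimates. Section 3 introduces the reduced MFCQ and proves its sufficiency. Section 4 proves necessity, and Section 5 treats stability.

## 2. PRELIMINARIES

We call $P=(G,f,g)$ a *system*. Objects belonging to other systems $P'$, $\tilde P$, $P_k$ carry the same mark, and $D$ is the same for all. The norm $\|\cdot\|_0$ is the supremum norm, and $\|\cdot\|_1$ adds the supremum norm of the derivative. All systems are continuously differentiable. The following assumption is in force throughout.

**(A)** We have $\bar z=(\bar x,\bar y)\in C$ and $Y:=\Psi(\bar x)\subset\operatorname{int}D$. The MFCQ holds for $X$ at $\bar x$, and for $K(\bar x)$ at every $y\in Y$.

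In definitions and proofs we normalize $\bar x=0$ and $\varphi(0)=0$.

By Robinson's stability theorem [12], [20, Theorem 2.87] and compactness of $Y$, there is $c>0$ such that

$$\operatorname{dist}(y,K'(x))\le c\operatorname{dist}(g'(x,y),Q) \tag{2.1}$$

for all $(x,y)$ near $\{0\}\times Y$ and all $P'$ with $\|P'-P\|_1$ small. We use its standard consequences freely:

- The functions $\varphi'$ are Lipschitz on a common neighborhood of $0$ with a common constant.
- If $\|P_k-P\|_1\to0$ and $x_k\to0$, then $\varphi_k(x_k)\to0$ and solutions $y_k\in\Psi_k(x_k)$ cluster only in $Y$.
- These solutions eventually satisfy the MFCQ, and their multipliers are bounded.

The constraints defining $\Omega$ satisfy the MFCQ at $\bar z$, so the analogue of (2.1) holds for $\Omega'$ near $\bar z$. We write $T$ and $N$ for the tangent and normal cones to $\Omega$ at $\bar z$. They are the polyhedral cones given by linearization.

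A vector $\zeta$ is a *regular supergradient* of a Lipschitz function $\chi$ at $x$ if $\chi(x+u)\le\chi(x)+\zeta\cdot u+o(|u|)$. The basic subdifferential $\partial(-\chi)(x)$ consists of the limits of vectors $-\zeta$ of this kind at points tending to $x$, see [21].

For $y\in Y$, let $\Lambda_y$ be the set of Lagrange multipliers of (1.2) at $(0,y)$. It is a nonempty polytope. For $\lambda\in\Lambda_y$, let $J(\lambda)$ consist of the inequalities with $\lambda_i>0$ and of all equations. Thus $\lambda$ is a vertex of $\Lambda_y$ exactly when the vectors $\nabla_yg_i(0,y)$, $i\in J(\lambda)$, are linearly independent. Put

$$\xi_y(\lambda):=\nabla_xf(0,y)+\nabla_xg(0,y)^\top\lambda,$$

$$\sigma_y^+(u):=\max_{\lambda\in\Lambda_y}\xi_y(\lambda)\cdot u,\qquad \sigma_y^-(u):=\min_{\lambda\in\Lambda_y}\xi_y(\lambda)\cdot u .$$

Then

$$\nabla f(0,y)-(\xi_y(\lambda),0)=-\sum_{i\in J(\lambda)}\lambda_i\nabla g_i(0,y). \tag{2.2}$$

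Let $LP_y(u)$ be the problem of minimizing $\nabla f(0,y)\cdot(u,v)$ over $v$, subject to $\nabla g_i(0,y)\cdot(u,v)\le0$ for the active inequalities and $\nabla g_i(0,y)\cdot(u,v)=0$ for the equations. By duality, it is solvable with optimal value $\sigma_y^+(u)$.

We note a consequence of (2.2). Suppose that $\nabla_yf(0,y)\cdot w=0$ and that $\nabla_yg_i(0,y)\cdot w\le0$ for $i\in J(\lambda)$, with equality for the equations. Then

$$\nabla_yg_i(0,y)\cdot w=0\quad\text{for all } i\in J(\lambda). \tag{2.3}$$

**Definition 2.1.** A multiplier $\lambda\in\Lambda_y$ is *flat* if the vectors $\nabla_yg_i(0,y)$, $i\in J(\lambda)$, do not span $\mathbb R^m$. A solution $y\in Y$ is *sharp* if it has a multiplier that is not flat.

**Lemma 2.2.** *A solution $y$ is sharp if and only if $0$ is the only solution of $LP_y(0)$, that is, if and only if $-\nabla_yf(0,y)\notin\operatorname{bd}N_{K(0)}(y)$. Sharp solutions are isolated in $Y$. If $y$ is not sharp and $J_y:=\bigcup_{\lambda\in\Lambda_y}J(\lambda)$, there is a unit vector $w$ with*

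$$\nabla_yg_i(0,y)\cdot w=0\ \ (i\in J_y),\qquad \nabla_yg_i(0,y)\cdot w<0\ \ (i\notin J_y \text{ active}). \tag{2.4}$$

*Proof.* If $y$ is sharp, (2.3) shows that $LP_y(0)$ has only the zero solution. Suppose that $y$ is not sharp. By convexity, $J_y=J(\lambda)$ for some multiplier $\lambda$, which is flat. If all active indices lie in $J_y$, flatness gives (2.4). Otherwise (2.4) follows from the strict complementarity theorem of linear programming [22]. In both cases $w$ is a nonzero solution of $LP_y(0)$.

Finally, $0$ is the only solution exactly when $\nabla_yf(0,y)$ is positive on all nonzero tangent vectors to $K(0)$. This is equivalent to $-\nabla_yf(0,y)\in\operatorname{int}N_{K(0)}(y)$, and it makes $y$ a strict local minimizer. $\square$

To treat fixed and perturbed systems together, we consider systems $P_k$ and numbers $t_k>0$ with

$$t_k\to0,\qquad\|P_k-P\|_1\to0,\qquad\|P_k-P\|_0=o(t_k). \tag{2.5}$$

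Parts (a) and (b) of the next lemma are the estimates of [18, 19].

**Lemma 2.3.** *Assume (2.5), and let $x_k=t_ku+o(t_k)$ and $y\in Y$.*

*(a) We have $\varphi_k(x_k)\le t_k\sigma^+_y(u)+o(t_k)$.*

*Now let $y_k\in K_k(x_k)$, $y_k\to y$ and $f_k(x_k,y_k)/t_k\to\alpha\in\mathbb R$.*

*(b) We have $\alpha\ge\sigma_y^-(u)$.*

*(c) If $y$ is sharp, then $\alpha\ge\sigma_y^+(u)$. If, in addition, $\lambda\in\Lambda_y$ and the constraints in $J(\lambda)$ are active at $(x_k,y_k)$ for large $k$, then $\alpha=\xi_y(\lambda)\cdot u=\sigma_y^+(u)$.*

*Proof.* (a) If $v$ solves $LP_y(u)$, then $(x_k,y+t_kv)$ violates the lower level constraints of $P_k$ by $o(t_k)$. Apply (2.1).

(b) If $v$ solves $LP_y(-u)$, then $(0,y_k+t_kv)$ violates the lower level constraints of $P$ by $o(t_k)$. Hence (2.1) gives

$$-o(t_k)\le f(0,y_k+t_kv)=t_k\big(\alpha+\sigma_y^+(-u)\big)+o(t_k).$$

It remains to note that $\sigma_y^+(-u)=-\sigma_y^-(u)$.

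(c) The quotients $(y_k-y)/t_k$ are bounded, since otherwise a limit of $(y_k-y)/|y_k-y|$ would solve $LP_y(0)$. A cluster point $v$ is feasible for $LP_y(u)$ and has objective value $\alpha$, so $\alpha\ge\sigma_y^+(u)$. Under the additional assumption, $\nabla g_i(0,y)\cdot(u,v)=0$ for $i\in J(\lambda)$. Then (2.2) gives $\alpha=\xi_y(\lambda)\cdot u\le\sigma_y^+(u)$. $\square$

**Lemma 2.4.** *Every regular supergradient $\zeta$ of $\varphi$ at $0$ is a limit of convex combinations $\sum_s\eta_s\xi_{y_s}(\lambda^s)$ with at most $n+1$ terms, in which the $y_s\in Y$ are pairwise distinct and each $\lambda^s\in\Lambda_{y_s}$ is flat or a vertex.*

*Proof.* For sharp $y$, let $M_y$ consist of a single vertex of $\Lambda_y$. For the other $y\in Y$, put $M_y:=\Lambda_y$. Fix $u$, and choose $t_k\downarrow0$ and $y_k\in\Psi(t_ku)$ such that $y_k\to y\in Y$ and $\varphi(t_ku)/t_k\to\alpha$. By Lemma 2.3(b) and (c),

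$$\zeta\cdot u\ge\alpha\ge\min_{\lambda\in M_y}\xi_y(\lambda)\cdot u.$$

Since $u$ is arbitrary, $\zeta$ lies in the closed convex hull of $\bigcup_y\xi_y(M_y)$. Apply Carathéodory's theorem, and merge terms with the same $y$, using the convexity of $M_y$. $\square$

## 3. PARTIAL CALMNESS VIA A REDUCED MFCQ

The linearized feasible cone of (1.3) is

$$\mathcal L:=\{d=(u,v)\in T\mid \nabla f(\bar z)\cdot d\le\sigma_y^+(u)\ \text{ for all } y\in Y\}.$$

For $d\in\mathcal L$, the vector $v$ solves $LP_{\bar y}(u)$, and so $\nabla f(\bar z)\cdot d=\sigma^+_{\bar y}(u)$.

**Definition 3.1.** Let $d=(u,v)\in\mathcal L$ and $\sigma:=\nabla f(\bar z)\cdot d$. A multiplier $\lambda\in\Lambda_y$ is *relevant for $d$* in each of the following cases:

1. $y$ is not sharp and $\sigma_y^-(u)\le\sigma$;
2. $y$ is sharp, $\xi_y(\lambda)\cdot u=\sigma_y^+(u)=\sigma$, and $\lambda$ is flat;
3. $y\ne\bar y$ is sharp, $\xi_y(\lambda)\cdot u=\sigma_y^+(u)=\sigma$, and $\lambda$ is a vertex.

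Let $\Gamma(d)$ be the set of all vectors

$$\nabla f(\bar z)-\sum_s\eta_s\big(\xi_{y_s}(\lambda^s),0\big),\qquad \eta_s>0,\quad \sum_s\eta_s=1,$$

where the finitely many $y_s\in Y$ are **pairwise distinct** and each $\lambda^s\in\Lambda_{y_s}$ is relevant for $d$. This set may be empty. The *reduced MFCQ in the direction $d$*, written RMFCQ($d$), is the condition

$$\Gamma(d)\cap(-N)\cap d^\perp=\emptyset. \tag{3.1}$$

Since $\Gamma(d)\subset\Gamma(0)$, RMFCQ($0$) implies RMFCQ($d$) for all $d\in\mathcal L$. If $Y$ is finite, only finitely many sets $\Gamma(d)$ occur, and each is a finite union of polytopes.

*Remark 3.2.* The generalized MFCQ and its weakened form in [1] read

$$\partial\mathcal G(\bar z)\cap(-N)=\emptyset\qquad\text{and}\qquad\partial\mathcal G(\bar z)\cap(-\operatorname{bd}N)=\emptyset.$$

The set $\operatorname{bd}N$ is the union of the faces $N\cap d^\perp$ with $d\in T\setminus\{0\}$. Thus (3.1), for $d=0$ and for $d\neq0$, has the shape of these two conditions, with $\Gamma(d)$ in place of $\partial\mathcal G(\bar z)$.

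The replacement matters, because the weakened form holds only at isolated points of $C$. Indeed, let $z_k\to\bar z$ in $C\setminus\{\bar z\}$, with limiting direction $d$. Each $z_k$ minimizes $\mathcal G$ on $\Omega$, so $\partial\mathcal G(z_k)$ meets $-N_\Omega(z_k)$. In the limit, $\partial\mathcal G(\bar z)$ meets $(-N)\cap d^\perp$.

All our sufficiency statements rest on the following estimate.

**Proposition 3.3.** *Let RMFCQ($d$) hold for some $d=(u,v)\in\mathcal L$, and assume (2.5). If*

$$z_k\in\Omega_k,\qquad z_k=\bar z+t_kd+o(t_k),\qquad\mathcal G_k(z_k)=o(t_k),$$

*then $\operatorname{dist}(z_k,C_k)=O(\mathcal G_k(z_k))$.*

*Proof.* It suffices to show that every subsequence has a further subsequence on which the estimate holds, so we pass to subsequences freely. Put $\sigma:=\nabla f(\bar z)\cdot d$.

*Step 1: the multipliers at $\bar y$.* Let $\lambda\in\Lambda_{\bar y}$ satisfy $\xi_{\bar y}(\lambda)\cdot u=\sigma$. Such multipliers exist. By (2.2), the vector $\nabla f(\bar z)-(\xi_{\bar y}(\lambda),0)$ lies in $(-N)\cap d^\perp$, so $\lambda$ is not relevant. Hence $\bar y$ is sharp, and

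$$\text{no }\lambda\in\Lambda_{\bar y}\text{ with }\xi_{\bar y}(\lambda)\cdot u=\sigma\text{ is flat.} \tag{3.2}$$

Choose a closed ball $V$ around $\bar y$ with $V\cap Y=\{\bar y\}$.

*Step 2: the other solutions.* We claim that there are $z_k'=(x_k',y_k')\in\Omega_k$ with

$$|z_k'-z_k|=O(\mathcal G_k(z_k)),\qquad \Psi_k(x_k')\cap V\ne\emptyset. \tag{3.3}$$

If $Y=\{\bar y\}$, take $z_k'=z_k$. Otherwise, let $\chi_k$ be the lower level value function of $P_k$ with $D$ replaced by $D\setminus\operatorname{int}V$. The lower level results of Section 2 apply to this problem, whose unperturbed solution set is $Y\setminus\{\bar y\}$. Put

$$\psi_k(z):=f_k(z)-\chi_k(x)\le\mathcal G_k(z),\qquad E_k:=\{z\in\Omega_k\mid\psi_k(z)\le0\}.$$

A point of $E_k$ near $\bar z$ has the second property in (3.3). It is therefore enough to exclude that $a_k:=\psi_k(z_k)>0$ and $\operatorname{dist}(z_k,E_k)/a_k\to\infty$.

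Suppose this happens, and put $r_k:=\min\{\frac12\operatorname{dist}(z_k,E_k),\sqrt{a_kt_k}\}$. Then $r_k=o(t_k)$ and $a_k/r_k\to0$. Apply Ekeland's principle to $\max\{\psi_k,0\}$ on the part of $\Omega_k$ in a small closed ball around $\bar z$. We obtain $\hat z_k\in\Omega_k$ with $|\hat z_k-z_k|\le r_k$ and $0<\psi_k(\hat z_k)\le a_k$, which locally minimizes $\psi_k+(a_k/r_k)|\cdot-\hat z_k|$ on $\Omega_k$. By the sum rule,

$$\nabla f_k(\hat z_k)-(\zeta_k,0)+n_k\to0$$

for some $-\zeta_k\in\partial(-\chi_k)(\hat x_k)$ and $n_k\in N_{\Omega_k}(\hat z_k)$.

These vectors are bounded. By the MFCQ, $n_k$ is a combination of active gradients with bounded coefficients. A constraint that is active at infinitely many $\hat z_k$ is active at $\bar z$, and by (2.5) its gradient is orthogonal to $d$. Passing to the limit, we get $\zeta_k\to\zeta$ and

$$\nabla f(\bar z)-(\zeta,0)\in(-N)\cap d^\perp. \tag{3.4}$$

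We show that this vector belongs to $\Gamma(d)$. Approximate $\zeta_k$ by a regular supergradient of $\chi_k$ at a point $x_k^*=\hat x_k+o(t_k)$, and apply Lemma 2.4 at that point. We obtain pairwise distinct solutions $y_{ks}$ of the problem defining $\chi_k(x_k^*)$, with multipliers $\lambda^{ks}$ that are flat or vertices. We may assume that their number is fixed, that $y_{ks}\to y_s\in Y\setminus\{\bar y\}$ and $\lambda^{ks}\to\lambda^s\in\Lambda_{y_s}$, and that

$$\zeta=\sum_s\eta_s\xi_{y_s}(\lambda^s)$$

is a convex combination. Note that $\chi_k(x_k^*)/t_k\to\sigma$ and that $J(\lambda^s)\subset J(\lambda^{ks})$ for large $k$.

The limits $y_s$ need not be distinct. Fix one of them, $y$, whose index set $S:=\{s\mid y_s=y\}$ has positive total weight. Let $\lambda$ be the weighted mean of the $\lambda^s$, $s\in S$. We must show that $\lambda$ is relevant.

If $y$ is not sharp, this follows from Lemma 2.3(b). If $y$ is sharp, Lemma 2.3(c) gives $\xi_y(\lambda)\cdot u=\sigma_y^+(u)=\sigma$, and it remains to show that $\lambda$ is flat or a vertex.

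Suppose first that $S=\{s\}$ and that $\lambda$ is not flat. Then $\lambda^{ks}$ is not flat for large $k$, so it is a vertex. Hence $J(\lambda)$ has at most $m$ elements. The corresponding gradients span $\mathbb R^m$, so they are independent and $\lambda$ is a vertex.

Suppose now that $S$ has at least two elements. We may assume that the diameter $b_k>0$ of $\{y_{ks}\mid s\in S\}$ is attained by a fixed pair $s_0,s_1$, and that

$$w_s:=\lim_k\,(y_{ks}-y_{ks_0})/b_k$$

exists for each $s\in S$. All the points $y_{ks}$ are feasible and have the same objective value. Thus, for $s,s'\in S$, the vector $w_{s'}-w_s$ satisfies the hypotheses of (2.3) for $\lambda^s$. Take $s'=s_1$ and $s'=s_0$ and subtract. It follows that the unit vector $w_{s_1}-w_{s_0}$ is orthogonal to $\nabla_yg_i(0,y)$ for all $i\in J(\lambda^s)$ and all $s\in S$. So $\lambda$ is flat.

Hence (3.4) contradicts RMFCQ($d$), and (3.3) is proved.

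*Step 3: correction in $y$.* Take $y_k''\in\Psi_k(x_k')\cap V$. Then $(x_k',y_k'')\in C_k$ and $y_k''\to\bar y$. The functions $\mathcal G_k$ are uniformly Lipschitz near $\bar z$, so $\mathcal G_k(z_k')=O(\mathcal G_k(z_k))$. In particular, $f_k(x_k',y_k'')/t_k\to\sigma$.

We may assume that multipliers at $y_k''$ converge to some $\lambda\in\Lambda_{\bar y}$. By Lemma 2.3(c) and (3.2), $\lambda$ is not flat. Suppose that $y_k'\ne y_k''$ and $\mathcal G_k(z_k')/|y_k'-y_k''|\to0$ along a subsequence. Then a limit of $(y_k'-y_k'')/|y_k'-y_k''|$ satisfies (2.3), which makes $\lambda$ flat. Therefore $|y_k'-y_k''|=O(\mathcal G_k(z_k'))$. Together with (3.3), this proves the estimate. $\square$

The KKT conditions (3.9)–(3.14) of [1] can be written as

$$0\in\nabla F(\bar z)+r\Big(\nabla f(\bar z)-\operatorname{co}\bigcup_{y\in Y}\xi_y(\Lambda_y)\times\{0\}\Big)+N\quad\text{for some } r\ge0. \tag{3.5}$$

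They hold at every partially calm local solution [1, Theorem 4.9].

**Theorem 3.4.** *Assume (A).*

*(a) If RMFCQ($d$) holds for all $d\in\mathcal L\setminus\{0\}$, then the error bound (1.4) holds.*

*(b) Let $F$ be continuously differentiable and let $\bar z$ be a local solution of (1.1). If RMFCQ($d$) holds for all $d\in\mathcal L\setminus\{0\}$ with $\nabla F(\bar z)\cdot d\le0$, then (1.1) is partially calm at $\bar z$, and (3.5) holds.*

*Proof.* (a) Otherwise there are $z_k\to\bar z$ in $\Omega\setminus C$ with $\mathcal G(z_k)=o(\operatorname{dist}(z_k,C))$. Put $t_k:=|z_k-\bar z|$, so that $\mathcal G(z_k)=o(t_k)$. We may assume that $(z_k-\bar z)/t_k\to d\in T$. Lemma 2.3(a) gives $d\in\mathcal L$, and Proposition 3.3 with $P_k=P$ gives a contradiction.

(b) Otherwise there are $z_k\to\bar z$ in $\Omega\setminus C$ with $F(z_k)+k\mathcal G(z_k)<F(\bar z)$. If $L$ is a local Lipschitz constant of $F$, local optimality gives

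$$F(\bar z)\le F(z_k)+L\operatorname{dist}(z_k,C). \tag{3.6}$$

So the sequence is as in (a), and its limiting direction satisfies $\nabla F(\bar z)\cdot d\le0$. The same contradiction follows. $\square$

**Example 3.5.** Let $X=\mathbb R$, $f(x,y)=xy-y^2$, $K(x)=[-1,1]$ and $\bar z=(0,1)$. Then $Y=\{-1,1\}$, $\Gamma(0)=\{(2,-2)\}$ and $N=\{0\}\times\mathbb R_+$. Hence RMFCQ($0$) holds.

The weakened MFCQ of [1] fails, because $(x,1)\in C$ for all $x\le0$. There is no uniform weak sharp minimum near $\bar z$ either: for $x>0$ we have $\mathcal G(x,1)=2x$ and $\operatorname{dist}(1,\Psi(x))=2$.

**Example 3.6.** Let $X=\mathbb R$ and $f=y_1(1-y_1)$, with the constraints $x\le y_1$, $-x\le y_1$ and $y_1\le1$. Take $\bar z=(0,1)$. At the other solution $y_1=0$, the values of $\xi$ fill $[-1,1]$. Only the vertices are relevant, and they give $\xi=\pm1$. So RMFCQ($0$) holds, although the value $\xi=0$ would violate it.

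Now add a variable $y_2\ge0$, add $y_1y_2+y_2^2$ to $f$, and take $\bar y=(1,0)$. The function $\varphi$ is unchanged and $\bar y$ is still sharp. But the solution $(0,0)$ is not sharp, the value $\xi=0$ becomes relevant, and RMFCQ($d$) fails for $d=(1,0,0)$. By Theorem 4.5 below, the first order data guarantee partial calmness for the first system and not for the second.

## 4. NECESSITY OF THE REDUCED MFCQ

We first specify the systems that are compared with $P$.

**Definition 4.1.** A system $\tilde P$ is a *variant* of $P$ if $\bar y\in\tilde\Psi(\bar x)\subset Y$, and $\tilde G,\tilde f,\tilde g$ have the same values and first derivatives as $G,f,g$ on $\{\bar x\}\times\tilde\Psi(\bar x)$.

Every variant satisfies (A). We shall assemble variants from local pieces, with the help of two elementary constructions.

Fix a $C^\infty$ function $\theta$ with values in $[0,1]$ that equals $1$ on the ball of radius $1/2$ and vanishes outside the unit ball. The *bump* of radius $r$ at a point $z_0$ is $\theta((\cdot-z_0)/r)$. If the $\beta_k$ are bumps of radii $r_k\le1/2$ and $|a_k|\le r_k^k$, then $\sum_k a_k\beta_k$ converges uniformly with all derivatives.

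Next, given positive numbers $r_k\to0$ and $\delta_k$, there is a $C^\infty$ function $\vartheta$ with

$$\vartheta=0\text{ on }(-\infty,0],\qquad\vartheta\text{ strictly increasing on }[0,\infty),\qquad\vartheta(r_k)<\delta_k. \tag{4.1}$$

To see this, take $\vartheta(s)=\sum_ja_j\vartheta_0(s-1/j)$, where $\vartheta_0(s)=e^{-1/s}$ for $s>0$, $\vartheta_0(s)=0$ otherwise, and the $a_j>0$ are small enough. The function $\vartheta(|\cdot|)$ is $C^\infty$, and all its derivatives vanish at $0$.

A *model at* $y\in Y$ is a $C^\infty$ pair $(f^y,g^y)$ that has the same values and first derivatives as $(f,g)$ at $(0,y)$, and for which $y$ is the unique minimizer of $f^y(0,\cdot)$ subject to $g^y(0,\cdot)\in Q$.

**Lemma 4.2.** *Let $Y'\subset Y$ be finite with $\bar y\in Y'$, let a model be given at each $y\in Y'$, and let $\varepsilon>0$. There is a variant $\tilde P$, as smooth as $P$, with $\|\tilde P-P\|_1<\varepsilon$ and $\tilde\Psi(0)=Y'$. It coincides with the given model near each $(0,y)$, $y\in Y'$, and $\tilde G$ is affine near $0$.*

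*Proof.* Let $\beta_{y,r}$ be the bump of radius $r$ at $(0,y)$. For small $\gamma,r>0$, put

$$\tilde g:=g+\sum_{y\in Y'}\beta_{y,2r}(g^y-g),\qquad \tilde f:=f+\sum_{y\in Y'}\beta_{y,2r}(f^y-f)+\gamma r\Big(1-\sum_{y\in Y'}\beta_{y,r}\Big).$$

In the same way, replace $G$ near $0$ by its linearization. The last term of $\tilde f$ has $\|\cdot\|_1$-norm $O(\gamma)$. As $r\to0$, the other changes are $o(r)$ in $\|\cdot\|_0$ and $o(1)$ in $\|\cdot\|_1$. Fix $\gamma$ small, and then take $r$ small.

Let $y'\in\tilde K(0)\setminus Y'$. If $|y'-y|\le r$ for some $y\in Y'$, then $y'$ is feasible for the model, and $\tilde f(0,y')\ge f^y(0,y')>0$. Otherwise we use that $y'$ violates the original constraints by $o(r)$. By (2.1) and the compactness of $D$, this gives $f(0,y')\ge-o(r)$ uniformly in $y'$. Hence $\tilde f(0,y')\ge\gamma r-o(r)>0$. $\square$

For $x$ near $0$, all lower level solutions of this variant lie near $Y'$. So $\tilde\varphi(x)$ is determined by the models.

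Let $\ell$ and $\ell^g$ denote the linearizations of $f$ and $g$ at the point $(0,y)$ under consideration. By (2.2), for $\lambda\in\Lambda_y$,

$$\ell(x,y')\ge\xi_y(\lambda)\cdot x\quad\text{whenever $\ell^g(x,y')$ satisfies the constraints in $J(\lambda)$.} \tag{4.2}$$

For the rest of the paper, fix the scales

$$s_k:=2^{-k},\qquad t_k:=(s_k/4)^k,\qquad h_k:=(t_k^3/3)^k,\qquad\rho_k:=h_k^2 .$$

The next lemma is the main construction. For a solution that is not sharp, it lets nearby solutions move much faster than the parameter, a phenomenon known from [18].

**Lemma 4.3.** *Let $d=(u,v)\in\mathcal L$ with $u\ne0$, and put $\sigma:=\nabla f(\bar z)\cdot d$. Let $y\in Y\setminus\{\bar y\}$, let $\lambda\in\Lambda_y$ be relevant for $d$, and let $0<\delta_k\le h_k$. There is a model at $y$ with the following properties for all large $k$.*

*(i) Every feasible point $(t_ku,y')$ of the model satisfies $f^y(t_ku,y')\ge t_k\sigma-\delta_k$.*

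*(ii) If $|x-t_ku|\le\rho_k$, there is a feasible point $(x,y')$ with $|y'-y|\le2s_k$ and*

$$f^y(x,y')<t_k\sigma+\xi_y(\lambda)\cdot(x-t_ku).$$

*Proof.* All gradients are taken at $(0,y)$.

*Step 1.* We construct a $C^\infty$ pair $(f^0,g^0)$ with the required values and gradients, a set $J\supset J(\lambda)$, and points $y_k$ with $|y_k-y|\le s_k$ for large $k$. They will have two properties. First,

$$f^0(tu,y')\ge t\sigma\quad\text{whenever } t\ge0\text{ and } g^0(tu,y')\in Q. \tag{4.3}$$

Second, for $z=(t_ku,y_k)+e$ with $e=O(t_k^3)$ and $k$ large,

$$f^0(z)=t_k\sigma+\nabla f\cdot e,\qquad g^0_i(z)=\nabla g_i\cdot e\ \ (i\in J),\qquad g_i^0(z)<0\ \ (i\notin J). \tag{4.4}$$

If $y$ is sharp, put $J:=J(\lambda)$ and $f^0:=\ell$. Put $g^0_i:=\ell^g_i$ for $i\in J$, and $g_i^0:=\ell^g_i-|x|^2$ for $i\notin J$. Let $y_k:=y+t_kv'$, where $v'$ solves $LP_y(u)$. We have $\xi_y(\lambda)\cdot u=\sigma_y^+(u)=\sigma$. So (4.3) follows from (4.2), and (4.4) from complementary slackness.

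If $y$ is not sharp, put $J:=J_y$ and take $w$ from (2.4). Let $\pi:\mathbb R\to\mathbb R$ be the sum over $k$ of $t_k$ times the bump of radius $s_k/4$ at $s_k$. It is $C^\infty$, all its derivatives vanish at $0$, and it equals $t_k$ within distance $s_k/8$ of $s_k$. With $\tau(y'):=\pi(w\cdot(y'-y))$, define

$$f^0(x,y'):=\ell\big(x-\tau(y')u,\,y'\big)+\sigma\tau(y'),\qquad g^0(x,y'):=\ell^g\big(x-\tau(y')u,\,y'\big),$$

and $y_k:=y+s_kw$. Then (4.4) follows from (2.4). By relevance and by $d\in\mathcal L$, we have $\sigma_y^-(u)\le\sigma\le\sigma_y^+(u)$. Hence some $\hat\lambda\in\Lambda_y$ satisfies $\xi_y(\hat\lambda)\cdot u=\sigma$, and (4.2) for $\hat\lambda$ gives (4.3).

*Step 2.* Write $\lambda$ as a convex combination, with positive weights, of distinct vertices $\lambda^0,\dots,\lambda^M$. Then $J(\lambda^j)\subset J$. If $M\ge1$, then $\lambda$ is flat. In both cases of Step 1 there is then a unit vector $w$ orthogonal to $\nabla_yg_i$ for all $i\in J$, and hence to $\nabla_yf$. For $M=0$ no such vector is needed.

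For $0\le j\le M$, let $\beta_{kj}$ be the bump of radius $t_k^3/3$ at

$$z_{kj}:=(t_ku,\ y_k+jt_k^3w).$$

We use only large $k$. The supports are then pairwise disjoint and miss $\{x=0\}$, and the slice $\{x=t_ku\}$ meets only those with index $k$. Take $\vartheta$ as in (4.1) with $\vartheta(2s_k)<\delta_k$, and set

$$g_i^y:=g_i^0-\sum_k\ \sum_{j:\,i\notin J(\lambda^j)}h_k\beta_{kj},\qquad f^y:=f^0-\sum_{k,j}\delta_k\beta_{kj}+\vartheta(|y'-y|).$$

By (4.3) with $t=0$, this is a model.

To prove (i), let $(t_ku,y')$ be feasible. If it lies in no support, (4.3) applies. If it lies in the support of $\beta_{kj}$, the constraints in $J(\lambda^j)$ are unchanged there, and (4.4) and (2.2) give $f^0\ge t_k\sigma$. In both cases $f^y\ge t_k\sigma-\delta_k$.

To prove (ii), put $a:=x-t_ku$ and choose $j$ with $\xi_y(\lambda^j)\cdot a\le\xi_y(\lambda)\cdot a$. As $\lambda^j$ is a vertex, there is $b=O(\rho_k)$ with $\nabla g_i\cdot(a,b)=0$ for $i\in J(\lambda^j)$. At $z:=z_{kj}+(a,b)$ we have $\beta_{kj}=1$. By (4.4), the constraints in $J(\lambda^j)$ vanish at $z$, those in $J\setminus J(\lambda^j)$ equal $O(\rho_k)-h_k<0$, and the others are negative. So $z$ is feasible, and

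$$f^y(z)\le t_k\sigma+\xi_y(\lambda^j)\cdot a-\delta_k+\vartheta(2s_k)<t_k\sigma+\xi_y(\lambda)\cdot a.\qquad\square$$

**Proposition 4.4.** *Suppose that RMFCQ($d$) fails for some $d\in\mathcal L\setminus\{0\}$. Let $Y_0\subset Y$ be finite, let $\varepsilon>0$, and let $\delta_k>0$ be arbitrary. There are a variant $\tilde P$, as smooth as $P$, with $Y_0\subset\tilde\Psi(0)$ and $\|\tilde P-P\|_1<\varepsilon$, and points $z_k\to\bar z$, such that for all large $k$*

$$z_k\in\tilde\Omega,\qquad\tilde{\mathcal G}(z_k)\le\delta_k,\qquad\operatorname{dist}(z_k,\tilde C)\ge\rho_k. \tag{4.5}$$

*Proof.* We may assume that $\delta_k\le h_k$. Write $d=(u,v)$ and $\sigma:=\nabla f(\bar z)\cdot d$. In each of three cases we prescribe models at finitely many solutions, including $\bar y$, and apply Lemma 4.2.

At the remaining points $y\in Y_0$ we use the model $(\ell+|y'-y|^2,\ell^g)$. By (4.2), its optimal value at $x=t_ku$ is at least $t_k\sigma_y^+(u)\ge t_k\sigma$.

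*Case 1: $\bar y$ is not sharp.* Take $w$ from (2.4), and use the model $(\ell+\vartheta(|y-\bar y|),\ell^g)$ at $\bar y$, where $\vartheta(t_k)<\delta_k$. The point $z_k:=(0,\bar y+t_kw)$ lies in $\tilde\Omega$ and has gap $\vartheta(t_k)$.

At a point of $\tilde\Omega$ within $\rho_k$ of $z_k$, the lower level constraints outside $J_{\bar y}$ are inactive. A short step along $(0,-w)$ therefore keeps feasibility, leaves $\ell$ unchanged and reduces $|y-\bar y|$. So the point is not in $\tilde C$.

In the other two cases $\bar y$ is sharp. Then $u\ne0$, since otherwise $v$ would be a nonzero solution of $LP_{\bar y}(0)$. We take $z_k:=\bar z+t_kd$.

*Case 2: $\bar y$ is sharp and has a relevant multiplier $\lambda$.* Then $\lambda$ is flat. Take a unit vector $w$ orthogonal to $\nabla_yg_i(\bar z)$ for all $i\in J(\lambda)$. At $\bar y$, use the constraints $\ell_i^g$ for $i\in J(\lambda)$ and $\ell^g_i-|x|^2$ for $i\notin J(\lambda)$, with the objective

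$$\ell+\vartheta(|x|)\,w\cdot(y-\bar y),\qquad\text{where }2\vartheta(t_k|u|)<\delta_k.$$

This is a model because $\bar y$ is sharp. We have $z_k\in\tilde\Omega$, and (4.2) gives $\tilde{\mathcal G}(z_k)\le2\vartheta(t_k|u|)$. Within $\rho_k$ of $z_k$, the constraints outside $J(\lambda)$ are inactive and $x\neq0$. A short step along $(0,-w)$ keeps feasibility and reduces $\tilde f$. So there is no point of $\tilde C$ there.

*Case 3: $\bar y$ is sharp and has no relevant multiplier.* Since (3.1) fails, there is a convex combination $\zeta=\sum_s\eta_s\xi_{y_s}(\lambda^s)$, with distinct $y_s\ne\bar y$ and relevant $\lambda^s$, that satisfies (3.4). Use the model $(\ell,\ell^g)$ at $\bar y$ and the models of Lemma 4.3 at the $y_s$. Then $\tilde f(z_k)=t_k\sigma$ and $\tilde\varphi(t_ku)\ge t_k\sigma-\delta_k$, which bounds the gap.

Near $\bar z$, the set $\tilde\Omega$ coincides with $\bar z+T$. Hence (3.4) gives $\tilde f(z)\ge\zeta\cdot x$ for $z\in\tilde\Omega$ near $\bar z$, and also $\zeta\cdot u=\sigma$. If $z\in\tilde\Omega$ and $|z-z_k|\le\rho_k$, averaging the inequalities in Lemma 4.3(ii) yields

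$$\tilde\varphi(x)<t_k\sigma+\zeta\cdot(x-t_ku)=\zeta\cdot x\le\tilde f(z).$$

Thus $z\notin\tilde C$. $\square$

We can now prove the main result. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(s)\to\omega(0)=0$ as $s\downarrow0$. Every positive power of $s$ is a modulus.

**Theorem 4.5.** *Assume (A), and let $P$ be of class $C^\nu$ with $1\le\nu\le\infty$. For $Y_0\subset Y$, let $\mathcal V(Y_0)$ be the set of $C^\nu$ variants with $Y_0\subset\tilde\Psi(\bar x)$. The following are equivalent.*

*(a) RMFCQ($d$) holds for all $d\in\mathcal L\setminus\{0\}$.*

*(b) For some finite $Y_0$, every system in $\mathcal V(Y_0)$ has an error bound (1.4) at $\bar z$.*

*(c) For some finite $Y_0$, every system in $\mathcal V(Y_0)$ is partially calm at $\bar z$, for every $C^\nu$ objective $F$ for which $\bar z$ is a local solution.*

*(d) Statement (c) holds with the penalty $r\tilde{\mathcal G}$ replaced by $r\,\omega(\tilde{\mathcal G})$, for some fixed modulus $\omega$.*

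*If $Y$ is finite, one may take $Y_0=Y$. Then $\mathcal V(Y)$ consists of all $C^\nu$ systems with the same solution set $Y$ and the same first order data on it.*

*Proof.* (a)$\Rightarrow$(b). If $Y$ is finite, all systems in $\mathcal V(Y)$ satisfy (a), and Theorem 3.4(a) applies.

In general, $\mathcal L$ is an intersection of closed sets indexed by $Y$, so countably many indices $y^1,y^2,\dots$ suffice to define it. Suppose that (b) fails. By Theorem 3.4(a), for each $k$ some system in $\mathcal V(\{y^1,\dots,y^k\})$ violates RMFCQ($d_k$) at a unit vector $d_k=(u_k,v_k)$ of its own linearized cone. We may assume that $d_k\to d=(u,v)$, and then $d\in\mathcal L$.

By Carathéodory's theorem, each violation needs at most $n+1$ distinct solutions $y_{ks}\in Y$. We may assume that these converge to points $y_s$, and that their multipliers and weights converge too.

If $y_s$ is sharp, it is isolated in $Y$, so $y_{ks}=y_s$ for large $k$. No other index has this limit, and relevance passes to the limit. If $y_s$ is not sharp, the inequalities $\sigma^-_{y_{ks}}(u_k)\le\nabla f(\bar z)\cdot d_k$ give $\sigma^-_{y_s}(u)\le\nabla f(\bar z)\cdot d$. Then all of $\Lambda_{y_s}$ is relevant for $d$, and the terms with this limit can be merged. Hence RMFCQ($d$) fails for $P$, contrary to (a).

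(b)$\Rightarrow$(c) follows from the estimate (3.6), and (c)$\Rightarrow$(d) is trivial.

(d)$\Rightarrow$(a). Suppose that (a) fails, and let $Y_0$ and $\omega$ be given. Put $a_k:=(\rho_k/2)^k$ and choose $\delta_k>0$ with $\omega(\delta_k)\le a_k/k$. Take $\tilde P$ and $z_k$ from Proposition 4.4. Let $\beta_k$ be the bump of radius $\rho_k/2$ at $z_k$, and put $F:=-\sum_ka_k\beta_k$, summing over large $k$.

The function $F$ is $C^\infty$ and vanishes on $\tilde C$, so $\bar z$ is a solution. But for every $r>0$ and all large $k$,

$$F(z_k)+r\,\omega(\tilde{\mathcal G}(z_k))\le a_k(r/k-1)<0=F(\bar z).$$

So (d) fails. $\square$

Condition (a) implies that $\bar y$ is sharp, since otherwise RMFCQ fails in the direction $(0,w)$ given by (2.4). In particular, (a)–(d) fail whenever fewer than $m$ lower level constraints are active at $\bar z$.

Under linear independence, (a) becomes a pair of boundary conditions. The first is the one in [1, Theorem 4.5], required at the single point $\bar z$. In this case (a) is also necessary for the KKT conditions themselves.

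**Corollary 4.6.** *Assume (A). Let $Y$ be finite, and let the active gradients $\nabla_yg_i(\bar x,y)$ be linearly independent at each $y\in Y$. Write $\xi_y$ for the value of $\xi_y(\cdot)$ at the unique multiplier, and put*

$$\Delta:=\operatorname{co}\{\xi_{\bar y}-\xi_y\mid y\in Y\setminus\{\bar y\}\}+N_X(\bar x),$$

*with $\Delta=\emptyset$ if $Y=\{\bar y\}$. Then the statements of Theorem 4.5 are equivalent to each of the following.*

*(e) $-\nabla_yf(\bar z)\notin\operatorname{bd}N_{K(\bar x)}(\bar y)$ and $0\notin\operatorname{bd}\Delta$.*

*(f) Condition (3.5) holds for every system in $\mathcal V(Y)$ and every $C^\nu$ objective for which $\bar z$ is a local solution.*

*Proof.* The multiplier at $\bar y$ is unique. Hence $\nabla f(\bar z)-(\zeta,0)\in-N$ if and only if $0\in\xi_{\bar y}-\zeta+N_X(0)$. Moreover, if $\Delta\ne\emptyset$, then $u$ is the first component of a vector in $\mathcal L$ exactly when $u\cdot a\le0$ for all $a\in\Delta$.

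(e)$\Rightarrow$(a). The solution $\bar y$ is sharp and its multiplier is not relevant. A violation of (3.1) with $d\ne0$ would have $u\neq0$ and would give $0\in\Delta$. Then $0\in\operatorname{bd}\Delta$, which is excluded.

Since (c) implies (f), it remains to prove (f)$\Rightarrow$(e). With unique multipliers, (3.5) implies that $\nabla F(\bar z)\cdot d\ge0$ for all $d\in\mathcal L$. For each $y\in Y$, choose a matrix $B_y$ such that $\nabla g_i(0,y)\cdot(x,B_yx)=0$ for all $x$ and all active $i$. For small $x$, the model

$$\big(\ell+|y'-y-B_yx|^2,\ \ell^g\big)$$

has the unique solution $y+B_yx$ and the optimal value $\xi_y\cdot x$.

Suppose that $\bar y$ is not sharp. Use these models, take $w$ from (2.4), and put $F:=-w\cdot(y-\bar y-B_{\bar y}x)$. Then $F$ vanishes on $\tilde C$ near $\bar z$ but decreases along $(0,w)\in\mathcal L$. So (f) fails.

Suppose that $0\in\operatorname{bd}\Delta$. Use the same models, with $|x|^2$ added to the objective at $\bar y$. As $0\in\Delta$, we have $\min_{y\ne\bar y}\xi_y\cdot x\le\xi_{\bar y}\cdot x$ for all $x\in\tilde X$ near $0$. So $\bar z$ is isolated in $\tilde C$, and it is a local solution for every $F$. A supporting hyperplane to $\Delta$ at $0$ gives a nonzero $d\in\mathcal L$, and (f) fails for $F(z):=-d\cdot z$. $\square$

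## 5. PARTIAL CALMNESS UNDER PERTURBATIONS

We now admit all $C^1$-small perturbations. These may change the active constraints and the lower level solutions, and they may make $\bar z$ infeasible. The following result is the counterpart for (1.3) of Robinson's theorem [12].

**Theorem 5.1.** *Under (A), the following are equivalent.*

*(a) RMFCQ($0$) holds, that is, $\Gamma(0)\cap(-N)=\emptyset$.*

*(b) There are $\kappa,\varepsilon>0$ such that*

$$\operatorname{dist}(z,C')\le\kappa\,\mathcal G'(z)$$

*whenever $\|P'-P\|_1<\varepsilon$, $z\in\Omega'$ and $|z-\bar z|<\varepsilon$.*

*(c) Statement (b) holds with $\omega(\mathcal G'(z))$ on the right, for some modulus $\omega$.*

*(d) There is $\varepsilon>0$ with the following property. If $\|P'-P\|_1<\varepsilon$, $z'\in C'$, $|z'-\bar z|<\varepsilon$ and $\|P_j-P'\|_1\to0$, then $\operatorname{dist}(z',C_j)\to0$.*

*Proof.* (a)$\Rightarrow$(b). Otherwise there are systems with $\|P_k-P\|_1\to0$ and points $z_k\in\Omega_k$, $z_k\to\bar z$, such that $\operatorname{dist}(z_k,C_k)>k\,\mathcal G_k(z_k)$. We have $\mathcal G_k(z_k)\to0$. In (2.5), choose a scale that tends to zero more slowly than $\|P_k-P\|_0$, $|z_k-\bar z|$ and $\mathcal G_k(z_k)$. Proposition 3.3 with $d=0$ gives a contradiction.

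(b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(d). For small $\varepsilon$, the analogue of (2.1) for $\Omega$ gives points $z_j\in\Omega_j$ with $z_j\to z'$. By the compactness of $D$, we have $\liminf_j\varphi_j(x_j)\ge\varphi'(x')$. So $\mathcal G_j(z_j)\to0$, and (c) gives $\operatorname{dist}(z_j,C_j)\to0$.

(d)$\Rightarrow$(a). Suppose that (a) fails, and let $\varepsilon>0$ be small. Add an upper level variable $x_0\in\mathbb R$ on which the data do not depend. The unit vector $d$ along $x_0$ lies in the linearized cone of the extended system. Its relevant multipliers are those of the zero direction for $P$, and the new normal cone $\{0\}\times N$ is orthogonal to it. Hence RMFCQ($d$) fails for the extended system.

Apply Proposition 4.4 to that system, with $\varepsilon/2$ and $\delta_k=\rho_k^2$. Fix a large $k$, and freeze $x_0$ at its value in $z_k$. This can only increase the distance to the feasible set. With $\rho:=\rho_k$, we obtain a system $P'$ in the original variables and a point $\hat z\in\Omega'$ such that

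$$\|P'-P\|_1<\varepsilon/2,\qquad|\hat z-\bar z|<\varepsilon/2,\qquad\mathcal G'(\hat z)\le\rho^2,\qquad\operatorname{dist}(\hat z,C')\ge\rho.$$

Let $\beta$ be the bump of radius $\rho/2$ at $\hat z$. On the compact set $\Omega'\cap\operatorname{supp}\beta$, the function $\mathcal G'$ is continuous and positive. Let $1/s^*$ be the maximum of $\beta/\mathcal G'$ on this set, attained at $z^*$. Then $0<s^*\le\rho^2$.

For $0\le s\le s^*$, let $P_s$ be the system $P'$ with $f'$ replaced by $f'-s\beta$. The change is $O(\rho)$ in $\|\cdot\|_1$. So $\|P_s-P\|_1<\varepsilon$ and $|z^*-\bar z|<\varepsilon$ if $k$ was large enough.

We have $s\beta\le\mathcal G'$ on $\Omega'$ and $\beta=0$ on $C'$. Hence the value function is unchanged on $X'$, and the gap of $P_s$ is $\mathcal G'-s\beta$. It follows that $C_s=C'$ for $s<s^*$, whereas $z^*\in C_{s^*}$. Since $\operatorname{dist}(z^*,C')\ge\rho/2$, statement (d) fails. $\square$

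Under RMFCQ($0$), part (b) and (3.6) give one penalty parameter for all nearby problems. If $F$ has Lipschitz constant $L$, then $r=\kappa L$ is exact at every local solution near $\bar z$ of every system near $P$.

## 6. CONCLUSION

Under the regularity assumption (A), the reduced MFCQ plays the role for the optimal value reformulation that the MFCQ and its directional versions play in nonlinear programming. In the nonzero directions, it characterizes the first order data that guarantee partial calmness for all objectives, in the sense of Theorem 4.5. In the zero direction, it characterizes stability under $C^1$-small perturbations. In both settings a Hölder or weaker estimate can be guaranteed only when the linear one can.

Two questions are not settled here. The condition in Theorem 3.4(b), which also uses $\nabla F(\bar z)$, is only shown to be sufficient. Moreover, our counterexamples change second derivatives. They therefore do not rule out weaker conditions that use such derivatives, or that exploit special structure such as linearity.
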